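# A SHORT PROOF OF THE DYNAMIC TREE BOUND FOR BIPARTITE NETWORK FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bipartite network with $m$ edges, finite real capacities, no isolated vertices, and $n_1$ vertices on its smaller side. Ahuja, Orlin, Stein, and Tarjan proved that a maximum flow can be found in $O(n_1m\log(n_1^2/m+2))$ time, with arithmetic at unit cost. Much of their proof is spent controlling the excess that dynamic trees leave on the larger side. We prove the same bound with a simpler algorithm that never leaves excess there. It relabels vertices whether or not they are active, so a push can always continue past a tree root to a vertex of the smaller side. The proof is self-contained apart from the dynamic tree data structure and the augmenting path theorem. It also applies to any network with a given vertex cover of size $n_1$.

**Key words.** Maximum flow, bipartite networks, preflow push, dynamic trees, vertex cover

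**AMS subject classifications.** 90B10, 68Q25, 68R10

## 1. Introduction

Let $G=(V,E)$ be a bipartite network with sides $V_1$ and $V_2$. Write $n=|V|$, $m=|E|$, and $n_1=|V_1|\le |V_2|$. When $V_1$ is much the smaller side, one wants maximum flow algorithms in whose running times $n_1$ takes the place of $n$.

Gusfield, Martel, and Fernández-Baca [9] began this line of work and obtained a bound of $O(n_1^2n)$. Ahuja, Orlin, Stein, and Tarjan [2] then adapted the preflow push method of Goldberg and Tarjan [8] so that flow crosses two edges at a time and excess stays in $V_1$. This gave $O(n_1m+n_1^3)$ time with first-in first-out (FIFO) selection, and $O(n_1m+n_1^2\log U)$ time with excess scaling when the capacities are integers at most $U$. Their best strongly polynomial bound [2, Theorem 5.15] uses dynamic trees. It is the result we reprove.

**THEOREM 1.1.** *In a bipartite network with finite nonnegative real capacities and no isolated vertices, a maximum flow can be computed deterministically in*
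$$O\Big(n_1m\log\Big(\frac{n_1^2}{m}+2\Big)\Big)$$
*time, with arithmetic at unit cost. The same holds without bipartiteness if a vertex cover of size $n_1$ is given.*

The extension to vertex covers is outlined in [2, Section 8]. Since $\log(x+2)=O(1+\sqrt x)$, the theorem also gives the bound $O(n_1m+n_1^2\sqrt m)$, which [2] obtains from highest-label selection. Recent algorithms of a different kind do not supply a proof of it. The near-linear algorithm of Wice [12] is randomized, and its time depends on the size of the integer capacities. The strongly polynomial tree-depth algorithm of Dadush, Orlin, Sidford, and Végh [3] gives $n_1m^{1+o(1)}$ time here and relies on an almost-linear-time flow solver.

The difficulty in [2] is that a push through a dynamic tree ends at the root, which may lie in $V_2$. Its authors report finding no way to keep such vertices inactive. They therefore bound the excess of a $V_2$-root by the residual capacity of its current edge, and flush this excess before the head of the edge is relabeled. They also treat one-vertex $V_2$-trees separately, using a second sending procedure that postpones its cuts.

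None of these devices is needed if we drop two conventions: that relabeling is driven by active vertices, and that active vertices are tree roots. We relabel eagerly, so that every active vertex has a complete path of eligible current edges to the source or the sink. A push can stop anywhere on this path, and we always stop it in $V_1$ or at a terminal. The dynamic trees serve only to choose the stopping point and to update capacities. Thus the dynamic tree algorithm is an instance of the plain FIFO algorithm and inherits its analysis. All that remains is to count the stopping points.

Most of the ingredients are known. Labels, current edges, passes, and trees of bounded size come from [8], and our count of stopping points condenses a charging argument of [8] and [2]. The rule that keeps $V_2$-vertices from being leaves comes from [2], which also keeps the current edges of $V_2$-roots eligible. Eager relabeling is the method of Even and Shiloach [4] for maintaining a shortest-path tree; related methods maintain exact labels for flows in [7, 8]. Pushes along paths of several edges appear in Goldberg's partial augment–relabel algorithm [6]. Our contribution is the combination that removes excess from $V_2$, and the shorter proof that results.

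Section 3 gives a generic algorithm, and Section 4 gives the three implementations listed in Table 1.1. Section 4.2 is not needed for Theorem 1.1.

| Implementation | Assumptions | Running time | Section |
|---|---|---|---|
| FIFO | real capacities | $O(n_1m+n_1^3)$ | 4.1 |
| Excess scaling | integer capacities at most $U$, source in $V_2$ | $O(n_1m+n_1^2\log U)$ | 4.2 |
| FIFO with dynamic trees | real capacities | $O(n_1m\log(n_1^2/m+2))$ | 4.3 |

TABLE 1.1. *The bounds of [2] proved here, in each case for a variant of the algorithm of [2]. That paper places the source in $V_2$ throughout.*

## 2. Preliminaries

**2.1. Network Definitions.** Each edge $(v,w)$ has a finite capacity $u(v,w)\ge0$. The source $s$ and the sink $t$ are the *terminals*. As usual, we exclude loops and parallel edges, and we add edges of capacity zero so that every edge has a reverse. Let $I(v)$ be the list of edges leaving $v$. No vertex is isolated, so $n\le m$.

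We work with a set $S$ that contains both terminals, all neighbors of $s$, and at least one endpoint of every edge. Put $k=|S|$. Since no two vertices outside $S$ are adjacent,

$$\text{a simple path with both ends in } S \text{ has at most } 2k-2 \text{ edges.}\tag{2.1}$$

For a bipartite network with $s\in V_2$, take $S=V_1\cup\{s,t\}$. If $s\in V_1$, or if $V_1$ is merely a vertex cover, first attach a new source to $s$ by an edge whose capacity is the total capacity leaving $s$. Then let $S$ consist of $V_1\cup\{s,t\}$ and the new source. In all cases $k\le n_1+3$, so it suffices to prove our bounds with $k$ in place of $n_1$.

**2.2. Preflows and Flows.** Let $f:E\to\mathbf R$ satisfy $f(v,w)=-f(w,v)$ and $f(v,w)\le u(v,w)$. The *excess* of $w$ is $e(w)=\sum_v f(v,w)$. We call $f$ a *preflow* if $e(w)\ge0$ for all $w\ne s$. A nonterminal with positive excess is *active*, and a preflow with no active vertex is a *flow*, of value $e(t)$.

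The *residual capacity* of an edge is $u_f(v,w)=u(v,w)-f(v,w)$. The edge is *residual* if this is positive and *saturated* otherwise. By the augmenting path theorem [5], a flow has maximum value if there is no residual path from $s$ to $t$.

**2.3. Labels and Current Edges.** Every vertex has an integer *label* $d(v)$ between $0$ and $4k$. We fix $d(s)=2k$ and $d(t)=0$. An edge $(v,w)$ is *eligible* if it is residual and $d(v)=d(w)+1$. A nonterminal is *live* if its label is less than $4k$.

Every nonterminal $v$ has a *current edge* $(v,p(v))$ in $I(v)$. Define
$$\operatorname{next}(v)=\begin{cases}p(v)&\text{if }p(v)\in S,\\ p(p(v))&\text{otherwise.}\end{cases}$$
For a terminal put $\operatorname{next}(v)=v$. In every case $\operatorname{next}(v)\in S$.

## 3. The Generic Algorithm

We start by saturating the edges leaving $s$, with zero flow on all edges not incident to $s$. Each nonterminal gets label zero, and the first edge of its list becomes current. We then call the procedure *settle* of Figure 3.1.

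```
procedure advance(v)
    make the cyclically next edge of I(v) current;
    if it is the first edge of I(v) then d(v) := d(v) + 1     (a relabel)

procedure settle
    while some live vertex v has an ineligible current edge do advance(v)

procedure push(v, x)
    let P be the path v, p(v), p(p(v)), ..., x;
    δ := the minimum of e(v) and the residual capacities on P;
    send δ units of flow along P;
    settle
```
FIG. 3.1. *The basic procedures.*

After *settle*, the current edge of every live vertex $v$ is eligible. Its head has a smaller label, so it is live or a terminal. Hence $v,p(v),p(p(v)),\dots$ is a path of eligible edges that ends at a terminal. We call it the *current path* of $v$.

While an active vertex exists, the generic algorithm chooses one, say $v$. It chooses a *target* $x\in S-\{v\}$ on the current path of $v$ and calls *push*$(v,x)$. Lemma 3.2 shows that $v$ is live, so $\operatorname{next}(v)$ is always a possible target. A push is *saturating* if it saturates some edge. The lemmas of this section also hold if a push sends a smaller positive amount than Figure 3.1 prescribes.

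**LEMMA 3.1.** *Every residual edge $(v,w)$ satisfies $d(v)\le d(w)+1$. If it precedes the current edge in $I(v)$, then $d(v)\le d(w)$.*

*Proof.* Both claims hold at the start, when no residual edge leaves $s$ and all other labels are zero. A push creates residual edges only as reverses of eligible edges, and these have $d(v)<d(w)$. An advance passes an ineligible edge, which has $d(v)\le d(w)$ if it is residual. Thus, just before $v$ is relabeled, every residual edge leaving $v$ has $d(v)\le d(w)$. Just afterward these edges satisfy the first claim, and none precedes the current edge. Raising $d(v)$ cannot violate either claim for an edge entering $v$. □

**LEMMA 3.2.** *Every active vertex is live and belongs to $S$. If the algorithm stops, $f$ is a maximum flow.*

*Proof.* Excess is created only at neighbors of $s$ and at targets, all of which lie in $S$.

Let $v$ be active, and let $R$ be the set of vertices reachable from $v$ by residual paths. Every edge leaving $R$ is saturated and so carries nonnegative flow. The total excess in $R$ is therefore at most zero. Since $e(v)>0$ and only $s$ can have negative excess, $s\in R$. Lemma 3.1 and (2.1) now give $d(v)\le d(s)+2k-2<4k$.

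In the same way, a residual path from $s$ to $t$ would give $2k=d(s)\le 2k-2$. So there is none, and the final flow is maximum. □

**LEMMA 3.3.** *There are at most $4km$ advances, and pushes saturate edges at most $4km$ times. All calls to* settle *together need $O(km)$ eligibility tests and other elementary steps.*

*Proof.* A vertex $v$ is relabeled once in every $|I(v)|$ advances, and it is not advanced once its label is $4k$. Summing over $v$ gives the first bound. An edge saturated by a push is the current edge of a live vertex, which the ensuing *settle* must advance. This gives the second bound.

To implement *settle*, keep a stack of vertices to be tested, initially all nonterminals. A current edge needs a new test only when it has just become current, it has been saturated, or its head has been relabeled. In the first two cases, put its tail on the stack. When $w$ is relabeled, put its $|I(w)|$ neighbors on the stack. There are $O(km)$ insertions in all. □

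## 4. Specific Implementations

It remains to choose the active vertices and their targets so that few pushes are nonsaturating.

### 4.1. The FIFO Algorithm

To *discharge* $v$ is to push from $v$, choosing a target each time, until $e(v)=0$. The FIFO algorithm keeps a list of the active vertices and works in *passes*. A pass discharges, once each, the vertices that were active when it began. A nonsaturating push leaves $e(v)=0$, so by Lemma 3.3,

$$\text{number of pushes}\ \le\ 4km+\text{number of discharges}.\tag{4.1}$$

Every nonterminal has zero excess at some moment of each pass. Therefore

$$\text{a vertex active at the end of a pass was a target during that pass.}\tag{4.2}$$

**LEMMA 4.1.** *However the targets are chosen, there are at most $4k^2+1$ passes.*

*Proof.* At the start of pass $i$, let $\Phi_i$ be the largest label of an active vertex and let $D_i=\sum_{v\in S}d(v)$. Then $0\le D_i-\Phi_i\le4k^2$.

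Suppose that $x$ is active at the start of pass $i+1$. By (4.2), it received a push in pass $i$ from some $v\ne x$ whose label was at most $\Phi_i$ when that pass began. At the time of the push, $d(x)\le d(v)-1$. Both vertices are in $S$, so their labels together rise by at most $D_{i+1}-D_i$ during the pass. Hence $\Phi_{i+1}\le\Phi_i-1+D_{i+1}-D_i$. That is, $D_i-\Phi_i$ grows by at least one from each pass to the next. □

**THEOREM 4.2.** *With $\operatorname{next}(v)$ as the target of each push from $v$, the FIFO algorithm runs in $O(km+k^3)$ time.*

*Proof.* A pass has at most $k$ discharges, and a push uses at most two edges. Apply Lemmas 3.3 and 4.1 and (4.1). □

### 4.2. The Excess Scaling Algorithm

The method and potential function of Ahuja and Orlin [1] carry over directly. Suppose that the capacities are integers at most $U$, where $U\ge1$. Run one *phase* for each $\Delta=2^{\lfloor\log_2U\rfloor},\dots,2,1$. Call an active vertex *heavy* if its excess is at least $\Delta$. While there is a heavy vertex, choose one, $v$, of smallest label. Push from $v$ to $\operatorname{next}(v)$, with $\Delta$ replacing $e(v)$ in the definition of $\delta$.

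**THEOREM 4.3.** *For integer capacities at most $U$, this algorithm finds a maximum flow in $O(km+k^2\log U)$ time.*

*Proof.* Active vertices have excess less than $2\Delta$ at the start of each phase. This remains true during the phase, because a target has a smaller label than $v$ and so is not heavy. Excesses are integers, so no vertex is active after the last phase.

Let $\Psi=\sum_{v\text{ active}}e(v)d(v)/\Delta$. Since all active vertices lie in $S$, we have $\Psi\le8k^2$ at the start of a phase, and relabels add at most $8k^2$. Sending flow lowers $\Psi$, by at least one if the push is nonsaturating. Thus a phase has at most $16k^2$ nonsaturating pushes.

Keep the heavy vertices in buckets by label, and search upward with a pointer for the lowest nonempty bucket. Relabels move vertices only upward, and a push moves the pointer down at most two places. Selection therefore takes $O(k)$ time per phase plus $O(1)$ per push and relabel. Lemma 3.3 and $k\le m$ complete the proof. □

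### 4.3. Dynamic Trees

We return to the FIFO algorithm and choose more distant targets. We use the following data structure of Sleator and Tarjan [10, 11]. The version with tree sizes is given in [8].

**FACT 4.4.** *A forest of rooted trees with a real value at each vertex can be maintained under these operations:*

- *find the value of $v$, the root $\operatorname{root}(v)$ of its tree, or the number of vertices in that tree;*
- *link a root to a vertex of another tree, which becomes its parent;*
- *cut a vertex from its parent, if it has one;*
- *find a vertex of minimum value on the path from $v$ to $\operatorname{root}(v)$, or add a number to all values on that path.*

*Starting from one-vertex trees, $l$ operations take $O(l\log L)$ time if no tree ever has more than $L\ge2$ vertices.*

A path operation can be made to stop at any ancestor $w$ of $v$, including $v$ itself: cut $w$, perform the operation, and restore the link. We regard this as one operation that leaves the forest unchanged.

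Our forest has vertex set $V$ and initially no edges. All of its edges will be current edges. The value of each nonterminal $v$, whether or not it is a root, is $u_f(v,p(v))$.

Fix an integer $K\ge1$. A tree is *small* if it has at most $K$ vertices and contains no terminal. Otherwise it is *large*. Figure 4.1 gives the rule for choosing targets and the rule for cutting.

```
function target(v)
    r := root(v);
    while r and p(r) both lie in small trees do
        begin link r to p(r); r := root(v) end;
    if r lies in a small tree then r := root(p(r));
    return next(r)

before each advance(v):
    if p(v) ∉ S then cut p(v);
    cut v
```
FIG. 4.1. *The two additions to the FIFO algorithm.*

A vertex is live when it is linked, and it is cut before its current edge or label changes. So whenever *target* is called, all forest edges are eligible current edges. It follows that $r$ moves along the current path of $v$. It also follows that each link joins two different trees, since $r$ has the smallest label in its tree and $d(p(r))<d(r)$.

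Only small trees are joined. Hence no tree has more than $2K$ vertices, and each terminal stays alone in its tree. The final $r$ is the root of a large tree, and $\operatorname{next}(r)$ is a vertex of $S-\{v\}$ on the current path of $v$. The target is thus legitimate, and Section 3, Lemma 4.1, (4.1), and (4.2) apply as they stand.

**LEMMA 4.5.** *The forest never has more than $2k$ edges. There are $O(km)$ links and cuts.*

*Proof.* We claim that every nonroot outside $S$ has a child. This is true when the vertex is linked, because it is then the root of a tree containing the active vertex $v\in S$. It stays true because Figure 4.1 cuts a vertex outside $S$ before cutting any child of it.

The children of a vertex outside $S$ belong to $S$, so there are at most $k$ nonroots outside $S$. There are at most $k$ inside $S$, which gives the first statement. Each advance causes at most two cuts, and links outnumber cuts by at most $2k$. The second statement follows from Lemma 3.3. □

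**LEMMA 4.6.** *There are $O(km+k^3/K)$ discharges.*

*Proof.* Consider the set
$$X=\{\operatorname{next}(r): r\text{ is the root of a tree with more than }K\text{ vertices}\}.$$
Every nonterminal target belongs to $X$ when it is chosen. By Lemma 4.5, $|X|\le2k/K$ at all times.

Each link, cut, or advance adds at most one vertex to $X$. A link can add only the vertex contributed by the merged tree. Cutting $v$ can add only $\operatorname{next}(v)$. Advancing $v$ changes $\operatorname{next}(r)$ only if $r=v$ or $p(r)=v\notin S$, and in both cases the new $\operatorname{next}(r)$ is the new $\operatorname{next}(v)$.

Consequently, if pass $i$ contains $c_i$ links, cuts, and advances, it has at most $2k/K+c_i$ distinct nonterminal targets. By (4.2), this bounds the number of discharges in pass $i+1$. The first pass has at most $k$ discharges. By Lemmas 3.3, 4.1, and 4.5, the total is at most
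$$k+4k^2\cdot\frac{2k}{K}+\sum_i c_i=O\Big(km+\frac{k^3}{K}\Big).\qquad\square$$

**LEMMA 4.7.** *The algorithm can be carried out with $O(km+k^3/K)$ tree operations and other elementary steps.*

*Proof.* We first describe how the flow is stored. The sum $u_f(v,w)+u_f(w,v)$ is constant, so either term determines the other. If one of these two edges is current, we read both terms from the value of its tail. Otherwise we read them from an array, which is updated whenever an edge ceases to be current. An eligibility test, or an advance with its change of value, then takes $O(1)$ operations. Reading off the final flow takes $O(m)$.

A call to *target* takes $O(1)$ operations plus $O(1)$ per link. The tails of the edges on the resulting push path form at most three tree paths: one in the tree of $v$, possibly one in the next tree, and possibly the single vertex $p(r)$. We can therefore find $\delta$ and subtract it from their values with $O(1)$ operations. No other value changes. Indeed, every nonterminal on the path has an eligible current edge, so the reverse of a path edge is not current.

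Finally, we list the saturated edges for *settle* by repeated minimum queries on these tree paths. Each zero found is temporarily raised to one until the list is complete. This takes $O(1)$ operations plus $O(1)$ per saturated edge.

By (4.1) and Lemma 4.6 there are $O(km+k^3/K)$ pushes. Lemmas 3.3 and 4.5 bound the remaining work by $O(km)$. □

*Proof of Theorem 1.1.* Take $K=\lceil k^2/m\rceil$. By Lemma 4.7 the algorithm stops after $O(km)$ operations, and by Lemma 3.2 it returns a maximum flow. By Fact 4.4 with $L=2K$, its running time is $O(km\log(2K))$. Since $k\le n_1+3$, this is $O(n_1m\log(n_1^2/m+2))$. □

## 5. Summary and Conclusions

Eager relabeling takes $O(km)$ steps and lets a push end at any vertex of $S$ further along its current path. With this freedom, the dynamic tree algorithm keeps every active vertex in $S$, just as the plain FIFO algorithm does. The two share one correctness proof and one bound on the number of passes. The trees reduce the number of discharges because they confine the nonterminal targets to a slowly changing set of at most $2k/K$ vertices.

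We have treated the sequential maximum flow bounds in Table 1.1. The wave scaling, parallel, parametric, and minimum-cost results of [2] are not reproved here.

## REFERENCES

[1] R. K. Ahuja and J. B. Orlin, *A fast and simple algorithm for the maximum flow problem*, Oper. Res., 37 (1989), pp. 748–759.

[2] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan, *Improved algorithms for bipartite network flow*, SIAM J. Comput., 23 (1994), pp. 906–933.

[3] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, *From incremental transitive cover to strongly polynomial maximum flow*, arXiv:2510.20368, 2025.

[4] S. Even and Y. Shiloach, *An on-line edge-deletion problem*, J. ACM, 28 (1981), pp. 1–4.

[5] L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton, NJ, 1962.

[6] A. V. Goldberg, *The partial augment–relabel algorithm for the maximum flow problem*, in Proc. 16th European Symposium on Algorithms, 2008, pp. 466–477.

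[7] A. V. Goldberg, S. Hed, H. Kaplan, R. E. Tarjan, and R. F. Werneck, *Maximum flows by incremental breadth-first search*, in Proc. 19th European Symposium on Algorithms, 2011, pp. 457–468.

[8] A. V. Goldberg and R. E. Tarjan, *A new approach to the maximum-flow problem*, J. ACM, 35 (1988), pp. 921–940.

[9] D. Gusfield, C. Martel, and D. Fernández-Baca, *Fast algorithms for bipartite network flow*, SIAM J. Comput., 16 (1987), pp. 237–251.

[10] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983), pp. 362–391.

[11] D. D. Sleator and R. E. Tarjan, *Self-adjusting binary search trees*, J. ACM, 32 (1985), pp. 652–686.

[12] A. Wice, *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496, 2026.
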